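\documentclass[12pt,letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx}
\newcommand{\CVaR}{\operatorname{CVaR}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\Bern}{\operatorname{Bern}}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\title{A linear proof of the generalized Fano inequality and of
Bayesian CVaR lower bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the generalized interactive Fano inequality, on
which Bongole, Zamani, Oechtering, and Skoglund base their lower bounds for
Bayesian conditional value-at-risk (CVaR). The proof averages two lines
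lying below the convex function $f$, with the transformed loss as the
weight, and integrates. It needs no auxiliary randomization, data
processing, joint convexity, or Jensen inequality, and it covers every
prior and every $f$-divergence. One explicit pair of lines then yields all
five of their estimation and bandit bounds, with and without local
differential privacy (LDP), with better constants.
\end{abstract}

\section{Introduction}

In interactive statistical decision making, the law of the data depends on
the learner as well as on the environment. A standard way to prove a lower
bound is to compare this law with a reference law under which the data say
nothing about the environment. The interactive Fano method of Chen et
al.~\cite{chen} makes the comparison for the event that the loss exceeds a
threshold.

Bongole, Zamani, Oechtering, and Skoglund \cite[Theorem~III.1]{source},
following \cite{further}, replace the event by any $[0,1]$-valued transform
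$\Phi$ of the loss. If $a$ and $b$ are the means of $\Phi$ in the true and
reference experiments, their theorem bounds $D_f(\Bern(a)\|\Bern(b))$ by the
prior average of the $f$-divergence between the transcript laws. All of
their CVaR bounds are derived from it. Their proof turns $\Phi$ into a
random bit on an enlarged space, invokes data processing, removes the
auxiliary variable, and decomposes a joint divergence over the prior. The
one inequality in this chain, data processing, is taken as known.

We prove the theorem from the definition of $D_f$. If two lines lie below
the graph of $f$, so does their average with weights $\Phi$ and $1-\Phi$.
Integrating this average gives an expression that is affine in $(a,b)$, and
the best choice of lines turns it into the Bernoulli divergence. Because
the expression is affine, fractional values of $\Phi$ and the average over
the prior require no further argument.

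Supporting lines are the classical device behind Jensen's inequality and
variational formulas for divergences. The closest use of them that we know
is by Bruno, Vandenbroucque, and Esposito \cite{bruno}, who treat an event
and a single pair of laws, and reach randomized tests through an auxiliary
variable.

\subsection{Contributions}

\begin{enumerate}
\item \textbf{A direct proof of the generalized Fano inequality.}
We obtain the theorem of \cite{source}, in its full generality, by
integrating one pointwise inequality. The only fact about convexity that we
use is that a convex function of one variable is the envelope of the lines
below it.

\item \textbf{A shorter route to the explicit bounds.}
One pair of lines below $-\log$ gives a CVaR bound for unbounded losses. It
replaces the clipping, hinge estimates, and Bernoulli inversion in the five
applications of \cite{source} and improves each of them. We also prove the
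privacy contraction that these applications need.
\end{enumerate}

Section~\ref{sec:model} sets up the problem. Sections~\ref{sec:fano}
and~\ref{sec:cvar} contain the general results, and
Sections~\ref{sec:method}--\ref{sec:ldp} the applications. Earlier proofs
are compared with ours in Section~\ref{sec:prior}. Proofs are in the
appendices; Appendix~\ref{app:fano}, on the main theorem, is independent of
the others.

\section{Interactive Experiments and Bayesian Risk}
\label{sec:model}

This section recalls the definitions from \cite{source} that we need.

\subsection{Notation}

Let $f:[0,\infty)\to\R\cup\{+\infty\}$ be convex with $f(1)=0$, and put
$f'(\infty)=\lim_{t\to\infty}f(t)/t$. With $0\cdot\infty=0$, define
\begin{equation}
F(x,y)=yf(x/y)\quad(y>0),\qquad F(x,0)=xf'(\infty).
\end{equation}
If $P$ and $Q$ have densities $p$ and $q$ with respect to $\lambda$, then
$D_f(P\|Q)=\int F(p,q)\,d\lambda$. In particular,
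\begin{equation}
D_f(\Bern(a)\|\Bern(b))=F(a,b)+F(1-a,1-b).
\label{eq:bern}
\end{equation}
We write $a_f^-(B;b)$ and $a_f^+(B;b)$ for the infimum and supremum of the
$a\in[0,1]$ at which \eqref{eq:bern} is at most $B$. Logarithms are
natural, and $\TV(P,Q)=\sup_C|P(C)-Q(C)|$.

\subsection{Interactive experiments}

In round $t\le T$, a procedure chooses an action $A_t$ from the history
$H_{t-1}$, possibly at random. It then observes
$Y_t\sim P_t^M(\cdot\mid A_t,H_{t-1})$, where $M$ is the model. The
transcript $H$ records the actions, the observations, and any final output.
We fix an arbitrary procedure and denote the law of $H$ by $P^M$. The
applications use the standard KL chain rule \cite{pw},
\begin{equation}
\KL(P^{M'}\|P^M)=\sum_{t=1}^T\E_{P^{M'}}
\KL\bigl(P_t^{M'}(\cdot\mid A_t,H_{t-1})\,\big\|\,
P_t^{M}(\cdot\mid A_t,H_{t-1})\bigr).
\label{eq:chain}
\end{equation}
The actions and the output contribute no terms, since their conditional
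laws do not depend on the model.

\subsection{Bayesian CVaR}

Fix a prior $\mu$ and a measurable loss $L(M,H)\ge0$. The symbols
$\mathbb P$ and $\E$ refer to the joint law $\mu(dM)P^M(dh)$. For
$\alpha\in(0,1)$, put $\delta=1-\alpha$. The Bayesian CVaR, in the form of
\cite{ru}, is
\begin{equation}
\CVaR_\alpha(L)=\inf_{s\in\R}G(s),\qquad
G(s)=s+\frac1\delta\,\E(L-s)_+ .
\label{eq:cvar}
\end{equation}
For $s<0$ we have $G(s)=G(0)+s(1-1/\delta)\ge G(0)$, so only $s\ge0$
matters.

\section{Generalized Fano Inequality in Linear Form}
\label{sec:fano}

This section states the main theorem together with the linear inequalities
from which it follows. Define the set of linear forms
\begin{equation}
\mathcal L_f=\bigl\{\ell(x,y)=ux+vy:\ ut+v\le f(t)\text{ for all }
t\ge0\bigr\}.
\end{equation}
Assertions \eqref{eq:fano} and \eqref{eq:inverse} below are
\cite[Theorem~III.1]{source}.

\begin{theorem}[Generalized interactive Fano inequality]
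\label{thm:fano}
Let $Q$ be any law on transcripts, let $\phi:[0,\infty)\to[0,1]$ be
measurable, and put
\[
a=\E\,\phi(L),\qquad b=\E_{\mu\otimes Q}\,\phi(L),\qquad
B_f=\E_{M\sim\mu}D_f(P^M\|Q).
\]
For all $\ell_1,\ell_0\in\mathcal L_f$,
\begin{equation}
\ell_1(a,b)+\ell_0(1-a,1-b)\le B_f.
\label{eq:linear}
\end{equation}
Moreover,
\begin{equation}
D_f(\Bern(a)\|\Bern(b))\le B_f,
\label{eq:fano}
\end{equation}
and hence
\begin{equation}
a_f^-(B_f;b)\le a\le a_f^+(B_f;b).
\label{eq:inverse}
\end{equation}
\end{theorem}

\begin{remark}[Role of linearity]
The proof establishes \eqref{eq:linear} for one model at a time and
optimizes the lines only after averaging over the prior. No divergence
between joint laws is formed, so densities need not be chosen measurably in
$M$.
\end{remark}

\section{Consequences for Bayesian CVaR}
\label{sec:cvar}

This section gives two CVaR bounds. The first is
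\cite[Corollary~IV.1]{source}.

\begin{corollary}[Bounded losses]
\label{cor:cvar}
Suppose $0\le L\le L_{\max}$, and let
$b_s=\E_{\mu\otimes Q}(L-s)_+/L_{\max}$. Then
\begin{equation}
\CVaR_\alpha(L)\ge\inf_{0\le s\le L_{\max}}
\Bigl\{s+\frac{L_{\max}}{\delta}\,a_f^-(B_f;b_s)\Bigr\}.
\end{equation}
\end{corollary}

\subsection{A reverse-KL threshold bound}

For explicit calculations it is quicker to substitute two particular lines
into \eqref{eq:linear}. Define
\begin{equation}
\Psi(x)=\min\Bigl\{1,\frac{e^{-x}}{4\delta}\Bigr\}.
\end{equation}

\begin{proposition}[Threshold bound]
\label{prop:threshold}
Let $\tau>0$. If $(\mu\otimes Q)(L\ge\tau)\ge1/2$ and
$\E_{M\sim\mu}\KL(Q\|P^M)\le B<\infty$, then
\begin{equation}
\CVaR_\alpha(L)\ge\tau\,\Psi(2B).
\end{equation}
\end{proposition}

\begin{remark}[Tail level]
\label{rem:tail}
We have $\Psi(x)\ge1/4$ whenever $x\le\log(1/\delta)$. Each rate below
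comes from choosing the separation of the models to meet this condition.
\end{remark}

\section{Applying the Threshold Bound}
\label{sec:method}

This section reduces the two hard families of \cite{source} to a one-round
divergence calculation.

In the \emph{two-point family}, $\theta$ is uniform on
$\{-\Delta,\Delta\}$ and the loss is $(\widehat\theta-\theta)^2$. The
reference model $M_0$ is the one with $\theta=-\Delta$.

In the \emph{$K$-armed family}, $K\ge2$ and the model is uniform on
$M_1,\dots,M_K$. Model $M_j$ differs from a reference model $M_0$ only at
arm $j$. Its loss is the pseudo-regret $R_T=g(T-N_j)$, where $g>0$ and
$N_j$ counts the pulls of arm $j$.

\begin{proposition}[Reduction to one round]
\label{prop:families}
Suppose that the KL divergence from the round-$t$ observation law of $M_0$
(first argument) to that of each model in the family is at most $d_t$, for
every history and action. Let $D=\sum_td_t<\infty$. Then, in the two
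families respectively,
\begin{equation}
\CVaR_\alpha\bigl((\widehat\theta-\theta)^2\bigr)\ge\Delta^2\Psi(D),
\qquad
\CVaR_\alpha(R_T)\ge\frac{Tg}{2}\,\Psi\Bigl(\frac{2D}{K}\Bigr).
\end{equation}
\end{proposition}

\begin{remark}[Exactness]
The estimator $\widehat\theta=0$ has constant loss $\Delta^2$. The first
bound is therefore the optimal Bayesian CVaR whenever $\delta\le e^{-D}/4$.
\end{remark}

\section{Explicit Bounds for Gaussian Models}
\label{sec:gauss}

This section treats the two problems without privacy. In Gaussian mean
estimation, the learner sees $n$ independent samples from
$\mathcal N(\theta,\sigma^2)$, where $|\theta|\le R$, and we use the
two-point prior with $0<\Delta\le R$. In the Gaussian bandit, every arm of
$M_0$ has law $\mathcal N(0,\sigma^2)$, and $M_j$ raises the mean of arm $j$
to $g\in(0,1]$.

\begin{theorem}[Gaussian estimation and bandits]
\label{thm:gauss}
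For every procedure, every such $\Delta$ and $g$, and every
$\alpha\in(0,1)$,
\begin{equation}
\CVaR_\alpha\bigl((\widehat\theta-\theta)^2\bigr)
\ge\Delta^2\Psi\Bigl(\frac{2n\Delta^2}{\sigma^2}\Bigr),
\qquad
\CVaR_\alpha(R_T)\ge\frac{Tg}{2}\Psi\Bigl(\frac{g^2T}{K\sigma^2}\Bigr).
\label{eq:gauss}
\end{equation}
For suitable $\Delta$ and $g$, independent of the procedure, these bounds
are at least
\begin{equation}
\frac14\min\Bigl\{R^2,\frac{\sigma^2\log(1/\delta)}{2n}\Bigr\}
\quad\text{and}\quad
\frac18\min\Bigl\{T,\sigma\sqrt{KT\log(1/\delta)}\Bigr\}.
\label{eq:gauss-rates}
\end{equation}
\end{theorem}

\section{Explicit Bounds under LDP}
\label{sec:ldp}

This section repeats the one-round calculation for privatized observations.
A channel $W$ is $\varepsilon$-LDP if
$W(C\mid x)\le e^\varepsilon W(C\mid x')$ for all inputs $x,x'$ and all
measurable $C$. The learner now sees only the output of an
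$\varepsilon_t$-LDP channel applied to the raw observation of round $t$.
The channel may depend on the action and on the released history. Put
\begin{equation}
\Gamma=\sum_t(e^{\varepsilon_t}-1)^2 .
\end{equation}
If every $\varepsilon_t\le1$, then
$\Gamma\le(e-1)^2\sum_t\varepsilon_t^2\le3\sum_t\varepsilon_t^2$.

\subsection{One-round contraction}

We use a one-directional variant of the inequality of Duchi, Jordan, and
Wainwright \cite[Theorem~1]{djw}. Write $PW$ for the output law when the
input has law $P$.

\begin{lemma}[LDP contraction]
\label{lem:ldp}
If $W$ is $\varepsilon$-LDP, then for all input laws $P$ and $P'$,
\begin{equation}
\KL(PW\|P'W)\le(e^\varepsilon-1)^2\,\TV(P,P')^2 .
\end{equation}
\end{lemma}

\subsection{Estimation and bandits}

Besides the Gaussian problems, we consider the bounded model of
\cite{source}. Its observations are independent, take values $\pm1$, and
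have mean $\theta$. The prior is the two-point prior with $0<\Delta\le1$.

\begin{theorem}[Estimation and bandits under LDP]
\label{thm:ldp}
For all finite $\varepsilon_t\ge0$, all admissible $\Delta$ and $g$, and
every $\alpha\in(0,1)$, every private procedure satisfies
\begin{align}
\CVaR_\alpha\bigl((\widehat\theta-\theta)^2\bigr)
&\ge\Delta^2\Psi\Bigl(\frac{2\Delta^2\Gamma}{\pi\sigma^2}\Bigr)
&&\text{(Gaussian mean)},\label{eq:ldp-mean}\\
\CVaR_\alpha(R_T)
&\ge\frac{Tg}{2}\Psi\Bigl(\frac{g^2\Gamma}{\pi K\sigma^2}\Bigr)
&&\text{(Gaussian bandit)},\\
\CVaR_\alpha\bigl((\widehat\theta-\theta)^2\bigr)
&\ge\Delta^2\Psi(\Delta^2\Gamma)
&&\text{(bounded mean)}.\label{eq:ldp-bounded}
\end{align}
Suppose that every $\varepsilon_t\le1$ and $S=\sum_t\varepsilon_t^2>0$. For
suitable separations, independent of the procedure, the three bounds are at
least
\begin{equation}
\begin{gathered}
\frac14\min\Bigl\{R^2,\frac{\sigma^2\log(1/\delta)}{2S}\Bigr\},\qquad
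\frac T8\min\Bigl\{1,\sigma\sqrt{\frac{K\log(1/\delta)}{S}}\Bigr\},\\
\frac14\min\Bigl\{1,\frac{\log(1/\delta)}{3S}\Bigr\}.
\end{gathered}
\label{eq:ldp-rates}
\end{equation}
\end{theorem}

\subsection{Comparison of the explicit bounds}

The fixed-prior bounds of \cite[Sections~VI and~VIII]{source} have the forms
\[
\Delta^2\min\Bigl\{\frac12,\frac{e^{-x}}{16\delta}\Bigr\}
\quad\text{and}\quad
Tg\min\Bigl\{\frac{K-1}{2K},\frac{e^{-x}}{16\delta}\Bigr\},
\]
whereas ours have the forms
\[
\Delta^2\min\Bigl\{1,\frac{e^{-x}}{4\delta}\Bigr\}
\quad\text{and}\quad
Tg\min\Bigl\{\frac12,\frac{e^{-x}}{8\delta}\Bigr\}.
\]
Table~\ref{tab:bounds} shows that our exponent $x$ is never larger. Our
bounds thus imply theirs at every separation and every level $\alpha$,
including the separations used for their optimized bounds.

\begin{table}[ht]
\centering
\caption{Exponents in the fixed-prior bounds. Here
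$\Lambda=\sum_t\min\{4,e^{2\varepsilon_t}\}(e^{\varepsilon_t}-1)^2
\ge\Gamma$.}
\label{tab:bounds}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lll}
\toprule
\textbf{Problem} & \textbf{$x$ in \cite{source}} & \textbf{$x$ here}\\
\midrule
Gaussian mean & $4n\Delta^2/\sigma^2$ & $2n\Delta^2/\sigma^2$\\
Gaussian bandit & $2g^2T/(K\sigma^2)$ & $g^2T/(K\sigma^2)$\\
Gaussian mean, LDP & $2\Delta^2\Lambda/\sigma^2$
 & $2\Delta^2\Gamma/(\pi\sigma^2)$\\
Gaussian bandit, LDP & $g^2\Lambda/(K\sigma^2)$
 & $g^2\Gamma/(\pi K\sigma^2)$\\
Bounded mean, LDP, $\varepsilon_t\le1$ & $32\Delta^2S$
 & $\Delta^2\Gamma\le3\Delta^2S$\\
\bottomrule
\end{tabular}
\end{table}

\section{Relation to Prior Work}
\label{sec:prior}

This section compares the available routes to Theorem~\ref{thm:fano} and
records the origin of the ideas used here. Table~\ref{tab:proofs} lists the
steps in each route. The results cited from \cite{bruno,sw} concern one
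pair of laws, so a prior requires one of the additional steps shown in the
first two rows.

\begin{table}[ht]
\centering
\caption{Routes to the generalized Fano inequality.}
\label{tab:proofs}
\renewcommand{\arraystretch}{1.25}
\begin{tabularx}{\columnwidth}{lXXX}
\toprule
\textbf{Work} & \textbf{Result invoked} & \textbf{Fractional weights}
& \textbf{Prior}\\
\midrule
Bongole et al.~\cite{source,further} & Data processing
& Auxiliary uniform variable & Decomposition of a joint divergence\\
Gerchinovitz et al.~\cite{gms} & Data processing
& Auxiliary uniform variable & Joint convexity and Jensen\\
Bruno et al.~\cite{bruno} & Variational formula and $f=f^{**}$
& Auxiliary uniform variable & Additional step\\
Sayer--Williamson~\cite{sw} & Integral Jensen inequality for $F$
& Homogeneity of $F$ & Additional step\\
\textbf{This paper} & $f$ is an envelope of lines & Linearity & Linearity\\
\bottomrule
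\end{tabularx}
\end{table}

\subsection{Fano inequalities for random variables}

Garivier, M\'enard, and Stoltz \cite{garivier} proved the Bernoulli
reduction for a $[0,1]$-valued variable and KL divergence. Gerchinovitz,
M\'enard, and Stoltz \cite[Corollary~2 and~(9)]{gms} extended it to
$f$-divergences and arbitrary priors. Their inequality already contains
\eqref{eq:fano} when $f$ is finite on $(0,\infty)$ and $f(0)=f(0+)$.

\subsection{Variational formulas and direct proofs of data processing}

Esposito, Vandenbroucque, and Gastpar \cite{evg} derive Bayesian risk bounds
from variational formulas. Bruno et al.\ \cite[Appendix~B]{bruno} restrict
such a formula to two-valued functions. For one model and an indicator
$\phi$, our passage from \eqref{eq:linear} to \eqref{eq:fano} is essentially
their computation. What we add is to mix the two lines, slopes and
intercepts together, with the weight $\phi(L)$, and to postpone the
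optimization until after the prior average.

Sayer and Williamson \cite[Lemma~6 and Theorem~8]{sw} prove data processing
without a product space. They first establish a Jensen inequality for the
extended-valued function $F$ of two variables on a general measure space.
Their argument for a two-output channel, followed by a step for the prior,
is the shortest earlier self-contained route that we know. Lin
\cite[Theorem~5.18]{lin} uses affine minorants to prove a conditional Jensen
inequality for $F$ and deduces data processing. We use the same minorants
directly on the inequality to be proved, which removes the intermediate
Jensen inequality and the separate step for the prior.

\subsection{Tail bounds, bandits, and privacy}

The probability estimate inside Proposition~\ref{prop:threshold} is a
classical one of Bretagnolle--Huber type; compare \cite[(10)]{gms}.
Threshold events underlie the minimax quantile bounds of
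\cite{ma,quantile}, and \cite{source} notes that a quantile bound gives a
CVaR bound under the same law. The hard families are those of
\cite{source}, and averaging the divergence over arms is standard
\cite{ls}. The proof of Lemma~\ref{lem:ldp} adapts the channel oscillation
estimate of \cite{djw}; we claim no novelty for that lemma.

\section{Discussion}

A reader who takes data processing for granted can also deduce
\eqref{eq:fano} quickly. However, data processing for a two-output channel
is precisely the one-model case of \eqref{eq:fano}. The relevant comparison
is therefore between arguments that prove this case too.

Proposition~\ref{prop:threshold} does not replace Corollary~\ref{cor:cvar}
in general, since it uses a single threshold and a single divergence. It
does show that the five explicit bounds of \cite{source} do not require the
hinge transform. Outside the exact range noted in Section~\ref{sec:method},
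we make no claim that our constants are optimal.

\section{Conclusion}

The generalized Fano inequality is the supremum of the linear inequalities
\eqref{eq:linear}, each of which is the integral of an average of two lines.
A single one of them, together with the chain rule and a one-round
divergence bound, gives the estimation and bandit results with and without
privacy.

\appendices

\section{Proof of the Main Theorem and Its Corollary}
\label{app:fano}

We use one textbook fact: $f$ equals the supremum of the lines below it at
every point where it is lower semicontinuous, and any other point is an
endpoint of the interval $\{f<\infty\}$
\cite[Theorems~7.4 and~12.1]{rock}. We call such an exceptional point a
\emph{jump}. Under the usual convention that $f$ is finite on $(0,\infty)$
and $f(0)=f(0+)$, there are no jumps, and the fact says that $f$ is the
envelope of its tangents.

In homogeneous form, every $\ell\in\mathcal L_f$ satisfies $\ell\le F$ on
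$[0,\infty)^2$, and
\begin{equation}
F(x,y)=\sup_{\ell\in\mathcal L_f}\ell(x,y)
\quad\text{unless $y>0$ and $x/y$ is a jump.}
\label{eq:envelope}
\end{equation}
For $y>0$, put $t=x/y$ and multiply by $y$. For $y=0$, the claim is that the
slopes $u$ of the lines have supremum $f'(\infty)$. Letting $t\to\infty$ in
$ut+v\le f(t)$ gives $u\le f'(\infty)$. Conversely, $u+v\le f(1)=0$ gives
$f(t)\le(t-1)\sup u$ for all large $t$.

\begin{proof}[Proof of Theorem~\ref{thm:fano}]
Let $\ell_1,\ell_0\in\mathcal L_f$.

\emph{1) Average the two lines.}
Fix $M$. Let $p,q$ be the densities of $P^M,Q$ with respect to
$\lambda=P^M+Q$, and put $\Phi=\phi(L(M,\cdot))$. Since $0\le\Phi\le1$,
\begin{equation}
\Phi\,\ell_1(p,q)+(1-\Phi)\,\ell_0(p,q)\le F(p,q).
\label{eq:pointwise}
\end{equation}

\emph{2) Integrate.}
With $a_M=\int\Phi p\,d\lambda$ and $b_M=\int\Phi q\,d\lambda$, linearity
gives
\[
\ell_1(a_M,b_M)+\ell_0(1-a_M,1-b_M)\le D_f(P^M\|Q).
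\]
Averaging over $M\sim\mu$ gives \eqref{eq:linear}.

\emph{3) Optimize the lines.}
Take the supremum over $\ell_1$ and over $\ell_0$. If $f$ has no jump, then
by \eqref{eq:envelope} and \eqref{eq:bern} the result is \eqref{eq:fano}.
The definition of $a_f^\pm$ turns \eqref{eq:fano} into \eqref{eq:inverse}.

\emph{Functions with a jump.}
The definition in \cite{source} does not exclude jumps, so we treat them
too. We may assume $B_f<\infty$, so that $F(p,q)<\infty$ almost everywhere
for almost every $M$. Suppose $b>0$ and $r=a/b$ is a jump. If $r$ is the
left endpoint of $\{f<\infty\}$, then $p\ge rq$ almost everywhere. If it is
the right endpoint, then $f'(\infty)=\infty$ and $p\le rq$ almost
everywhere. In either case, the identity
$\E_{M\sim\mu}\int\Phi(p-rq)\,d\lambda=a-rb=0$ forces $p=rq$ almost
everywhere on $\{\Phi>0\}$. There $F(p,q)=f(r)q$, and $f(r)<\infty$ because
$b>0$. Hence \eqref{eq:pointwise} holds almost everywhere with
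$\ell_1(x,y)=f(r)y$, and this form attains $F(a,b)$ in Step~3. If
$(1-a)/(1-b)$ is a jump, choose $\ell_0$ in the same way, using $1-\Phi$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cvar}]
Since $G(s)=s$ for $s\ge L_{\max}$, the infimum in \eqref{eq:cvar} can be
taken over $[0,L_{\max}]$. For such $s$, apply \eqref{eq:inverse} with
$\phi(x)=\min\{1,(x-s)_+/L_{\max}\}$ to get
$\E(L-s)_+\ge L_{\max}\,a_f^-(B_f;b_s)$.
\end{proof}

\section{Proofs of the Reverse-KL Bounds}

\begin{proof}[Proof of Proposition~\ref{prop:threshold}]
Take $f=-\log$, so that $D_f(P\|Q)=\KL(Q\|P)$, and let $\phi$ be the
indicator of $[\tau,\infty)$. Then $a=\mathbb P(L\ge\tau)$ and $b\ge1/2$.

\emph{1) Choose two lines.}
For each $c>0$, the line $t\mapsto1+\log c-ct$ lies below $f$. Use
$c_1=2e^{2B}$ and $c_0=1/2$ in \eqref{eq:linear}. Since $c_1\ge c_0$ and
$b\ge1/2$,
\begin{align*}
B&\ge1+b\log c_1+(1-b)\log c_0-c_1a-c_0(1-a)\\
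&\ge1+\tfrac12\log(c_1c_0)-c_1a-\tfrac12
=B+\tfrac12-c_1a .
\end{align*}
Thus $a\ge e^{-2B}/4$.

\emph{2) Pass to CVaR.}
For $0\le s\le\tau$ we have
$G(s)\ge s+(\tau-s)a/\delta\ge\tau\min\{1,a/\delta\}$. For $s\ge\tau$ we
have $G(s)\ge\tau$. Hence $\CVaR_\alpha(L)\ge\tau\Psi(2B)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:families}]
We apply Proposition~\ref{prop:threshold} with $Q=P^{M_0}$.

\emph{1) Two-point family.}
Every real number is at distance at least $\Delta$ from one of $\pm\Delta$,
so $\tau=\Delta^2$ is admissible. One of the two divergences
$\KL(Q\|P^M)$ is zero, and the other is at most $D$ by \eqref{eq:chain}.
Take $B=D/2$.

\emph{2) $K$-armed family.}
In any transcript, at most one arm is pulled more than $T/2$ times. The loss
is therefore at least $\tau=Tg/2$ for at least $K-1\ge K/2$ of the models.
By \eqref{eq:chain},
\[
\frac1K\sum_{j=1}^K\KL(Q\|P^{M_j})
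\le\frac1K\sum_{t=1}^Td_t\sum_{j=1}^KQ(A_t=j)=\frac DK .
\]
Take $B=D/K$.
\end{proof}

\section{Proofs for the Gaussian and LDP Applications}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
Two Gaussians with variance $\sigma^2$ and means at distance $m$ have KL
divergence $m^2/(2\sigma^2)$. Proposition~\ref{prop:families} with
$m=2\Delta$ and with $m=g$ gives \eqref{eq:gauss}. For
\eqref{eq:gauss-rates}, use Remark~\ref{rem:tail} with
\begin{equation}
\Delta^2=\min\Bigl\{R^2,\frac{\sigma^2\log(1/\delta)}{2n}\Bigr\},\qquad
g^2=\min\Bigl\{1,\frac{K\sigma^2\log(1/\delta)}{T}\Bigr\}.
\label{eq:choices}
\end{equation}
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ldp}]
Write $\nu=PW$, $\nu'=P'W$, and $\eta=(e^\varepsilon-1)\TV(P,P')$. Fix a
measurable set $C$ and put $w=\inf_xW(C\mid x)$, so that $w\le\nu'(C)$. The
function $W(C\mid\cdot)$ takes values in $[w,e^\varepsilon w]$. Its means
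under $P$ and $P'$ therefore satisfy
\[
|\nu(C)-\nu'(C)|\le(e^\varepsilon-1)\,w\,\TV(P,P')\le\eta\,\nu'(C).
\]
As $C$ is arbitrary, $\rho=d\nu/d\nu'$ exists and $|\rho-1|\le\eta$ almost
everywhere. Using $\log\rho\le\rho-1$ and $\int(\rho-1)\,d\nu'=0$,
\[
\KL(\nu\|\nu')\le\int\rho(\rho-1)\,d\nu'=\int(\rho-1)^2\,d\nu'\le\eta^2 .
\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ldp}]
The densities of two Gaussians with variance $\sigma^2$ and means at
distance $m$ cross at the midpoint. Their total variation distance is thus
the $\mathcal N(0,\sigma^2)$-measure of $[-m/2,m/2]$, which is at most
$m/(\sigma\sqrt{2\pi})$. In the bounded model the distance is $\Delta$.

For each history and action, Lemma~\ref{lem:ldp} now bounds the divergence
between the released laws by
\[
d_t=(e^{\varepsilon_t}-1)^2\,\frac{2\Delta^2}{\pi\sigma^2},\qquad
d_t=(e^{\varepsilon_t}-1)^2\,\frac{g^2}{2\pi\sigma^2},\qquad
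d_t=(e^{\varepsilon_t}-1)^2\Delta^2
\]
in the three problems respectively. Equal raw laws give equal released laws,
so the privatized $M_j$ and $M_0$ still differ only at arm $j$.
Proposition~\ref{prop:families} gives
\eqref{eq:ldp-mean}--\eqref{eq:ldp-bounded}.

For \eqref{eq:ldp-rates}, use $\Gamma\le3S\le\pi S$ and
Remark~\ref{rem:tail}. In the Gaussian problems, take \eqref{eq:choices}
with $n$ and $T$ replaced by $S$. In the bounded problem, take
$\Delta^2=\min\{1,\log(1/\delta)/(3S)\}$.
\end{proof}

\end{document}
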